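# Learning Optimal Threshold Policies of Markov Decision Processes with Regret Independent of the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold policies are optimal in many Markov Decision Processes (MDPs), and structure-aware Reinforcement Learning (RL) algorithms try to use this fact to learn faster. Existing regret bounds either grow with the number of states or rely on further properties of a particular system. We consider an average reward MDP with ordered states, two actions, a recurrent state and otherwise arbitrary unknown dynamics. We assume that the difference of the two optimal action values is monotone in the state, which is the property from which threshold optimality is usually derived. We give an algorithm with regret $\tilde O(H^{9/2}\sqrt n)$ over $n$ steps, where $H$ bounds this difference and the scale of the return time. Neither its regret nor its storage depends on the number of states $N$, and the average reward need not be unimodal in the threshold. In contrast, if only the optimality of a threshold policy is known, every algorithm can suffer regret $\Omega(\sqrt{Nn/\log N})$, even with $H=O(\log N)$. For any fixed number of thresholds, we obtain a learning cost logarithmic in $N$.

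## 1 Introduction

An MDP [1] describes a stochastic system whose evolution is influenced by a controller. In admission control, maintenance and transmission scheduling, the states are ordered, and it is often optimal to use one action below a threshold and another from the threshold onward. The usual Dynamic Programming (DP) proof shows that the *advantage*, the difference between the optimal values of the two actions, is monotone in the state [1, 2].

When the transition probabilities are unknown, the policy has to be learned. The best general RL algorithms have regret of order $\sqrt{Nn}$ for $N$ states and $n$ steps, up to logarithms and the span of the value function [3]. This is of little use when $N$ is large.

Roy, Borkar, Karandikar and Chaporkar [4] proposed to learn the threshold directly. Their Structure-Aware Learning (SAL) algorithm moves the threshold along an estimated gradient of the average reward, and it is faster than Q-learning in their simulations. However, their analysis is asymptotic, and SAL stores a value for every state. The analysis also needs the average reward to be unimodal in the threshold, which they point out may fail outside their queuing model. This leaves open whether the structure itself removes the dependence on the size of the state space.

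In this paper, we show that the answer depends on which structure is meant.

- **Monotonicity of the advantage removes it entirely.** Our Structure-Aware Bisection (SAB) algorithm has regret $\tilde O(H^{9/2}\sqrt n)$ for every $N$ (Theorem 2). It uses only threshold policies and estimates neither a value function nor a transition probability. The exponent of $n$ is optimal.
- **Optimality of a threshold policy does not.** With this knowledge alone, the regret can be of order $\sqrt{Nn/\log N}$ (Theorem 3).
- **With a fixed number of thresholds**, monotone advantages leave at most a logarithmic dependence on $N$ (Theorem 4).

The main step is a packing theorem (Theorem 1). It shows that only a few disjoint ranges of thresholds can explain the same observed losses by a monotone advantage, whatever the dynamics.

Several earlier works use structure in learning. Monotonicity or submodularity constraints are imposed on Q-learning in [5, 6], and SAL is extended to several thresholds in [7], with asymptotic guarantees. In [8], each structured policy is a bandit arm and each return cycle is a pull. We also use cycles, but the number of arms in [8] grows with $N$.

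Bounds which avoid the size of the state space are known for specific queues [9, 10] and for parameterized models [11]. They are also known when one policy can be evaluated from the data of another [12]. The closest result is that of Agrawal and Jia [13], who obtain $\sqrt n$ regret in an inventory problem because its average cost is convex in the policy parameter. We assume none of these properties. For general policy classes, tree-shaped MDPs are known to be hard [14, 15], and Theorem 3 adapts that construction.

Expressing regret through action gaps is classical [16], and modeling the gaps in place of the value function goes back at least to [17]. Discarding hypotheses which fail along an executed policy is the principle of [18]. To our knowledge, the packing theorem and the resulting bounds are new.

Section 2 gives the model, and Section 3 proves the structural results. Section 4 presents SAB, and Section 5 its complexity. Section 6 contains the lower bound, Section 7 treats several thresholds, and Section 8 concludes. Longer proofs are in the appendices.

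## 2 System Model & Problem Formulation

The state $X_t$ takes values in $\mathcal S=\{0,\ldots,N\}$, and the actions are $A_1$ and $A_2$. Action $a$ in state $i$ yields a reward $R_t\in[0,1]$ with mean $r(i,a)$ and leads to state $j$ with probability $p_{ij}(a)$, independently of the past. The rewards and the transition probabilities are unknown. The DP equation is

$$\sigma^*+V(i)=\max_a Q(i,a),\qquad Q(i,a)=r(i,a)+\sum_j p_{ij}(a)V(j). \tag{1}$$

The *advantage* is $D(i)=Q(i,A_2)-Q(i,A_1)$.

**Assumption 1.** Equation (1) has a solution for which $D$ is non-increasing.

In the model of [4], $D(i)$ is an increasing affine function of $V(i+1)-V(i)$, so this is the content of Lemma 1 of that paper. States with a single feasible action, such as a full buffer, incur no loss and can be left out of all visit counts below.

The threshold policy $T\in\{0,\ldots,N+1\}$ chooses $A_2$ if $i<T$ and $A_1$ otherwise. Let $T^*$ be the least $i$ with $D(i)\le0$, or $N+1$ if there is none. This policy attains the maximum in (1) in every state.

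**Assumption 2.** The system starts in a state $i^*$. There is a known $H\ge1$ such that $|D|\le H$ and, under every threshold policy $T$, the return time $\tau$ to $i^*$ satisfies $P_T(\tau>t)\le2e^{-t/H}$ for all $t\ge 0$.

For example, suppose that the mean time to reach $i^*$ is at most $H_0$ from every state under every threshold policy. Then $H=3H_0$ works. The tail bound follows by iterating Markov's inequality. Summing (1) under $T^*$ until $i^*$ is reached shows that $V$ has span at most $H_0$, so $|D|\le1+H_0$.

A *cycle* is the trajectory from $i^*$ until the next return to $i^*$. The average reward of $T$ is $\sigma(T)=\mathbb E_T[\sum_{t<\tau}R_t]/\mathbb E_T[\tau]$. The learner observes a single trajectory and aims to minimize

$$\mathrm{Reg}(n)=n\sigma^*-\mathbb E\sum_{t<n}R_t$$

for a given $n\ge3$. We take $H\le n$, since otherwise our upper bounds are trivial. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\ln n$.

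**Remark 1.** Assumption 1 restricts neither the transitions nor the shape of $V$. Take any $p$, any $V$ of span at most $1/4$, and any non-increasing $D$ with $|D|\le1/4$. Solving (1) for $r$ with $\sigma^*=1/2$ gives rewards in $[0,1]$.

## 3 Structure of the Loss of Threshold Policies

Let $h=\lceil5H\ln n\rceil$. All statistics of a cycle are taken over its first $\tau\wedge h$ steps. Let $\mu_T(i)$ be the expected number of visits to $i$ in these steps under $T$, so that $\mu_T(\mathcal S)\le h$. The *shortfall* of $T$ against a target $\sigma$ is

$$L_T(\sigma)=\mathbb E_T\sum_{t<\tau\wedge h}(\sigma-R_t).$$

Consider an interval $I=[l,u]$ of thresholds. A *profile* for $I$ is a pair $g=(g_1,g_2)$ of functions from $\mathcal S$ to $[0,H]$ such that

- $g_1$ is non-increasing and vanishes for $i\ge u$;
- $g_2$ is non-decreasing and vanishes for $i<l$.

A profile is a hypothesis about the losses caused by $A_1$ and $A_2$. It predicts that policy $T$ loses

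$$\ell_T(g)=\sum_{i\ge T}\mu_T(i)g_1(i)+\sum_{i<T}\mu_T(i)g_2(i)$$

per cycle. By Assumption 1, the pair $g^*=(D^+,D^-)$ of positive and negative parts of $D$ is a profile for every interval containing $T^*$. Let $\Delta_T=\mathbb E_T[\tau](\sigma^*-\sigma(T))$ be the expected regret of a full cycle.

**Lemma 1.** *We have $\sigma(T^*)=\sigma^*$ and $0\le\Delta_T\le4H$. For every $T$ and $\sigma\in[0,1]$,*

$$\big|L_T(\sigma)-\mathbb E_T[\tau](\sigma-\sigma(T))\big|\le\frac8{n^3},\qquad \big|L_T(\sigma^*)-\ell_T(g^*)\big|\le\frac8{n^3}.$$

*Proof.* See Appendix A. ∎

Since $\mu_T$ changes with $T$, a monotone advantage does not make $\sigma(T)$ unimodal.

**Proposition 1.** *For every $J\ge2$, there is an MDP with $N=2J$ which satisfies both assumptions with $H=12$ and has $J-1$ suboptimal strict local maxima of $\sigma(T)$.*

*Proof.* Let $A_1$ earn $1$ and $A_2$ earn $0$ everywhere. Then $\sigma^*=1$, $V\equiv0$ and $D\equiv-1$. From $i^*=2J$, the system moves to $2j+1$ with $j$ uniform in $\{0,\ldots,J-1\}$. There, $A_2$ leads to $i^*$ and $A_1$ leads to $2j$. From $2j$, the system stays or returns to $i^*$ with equal probabilities. Mean hitting times of $i^*$ are at most $4$, and for $0\le j<J$,

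$$1-\sigma(2j)=\frac{j}{4J-2j},\qquad 1-\sigma(2j+1)=\frac{j+2}{4J-2j}.$$

Hence $2,4,\ldots,2J-2$ are suboptimal strict local maxima. ∎

We use only one relation between the measures $\mu_T$. For $I=[l,u]$, all policies in $I$ agree outside the set of states $U(I)=\{l,\ldots,u-1\}$. Hence the first state of $U(I)$ visited before time $\tau\wedge h$ has the same law $\nu_I$ under all of them. Let $p_I$ be its total mass, the probability that such a visit occurs.

**Lemma 2.** *If $T\in I$ and $E\subseteq U(I)$, then $\nu_I(E)\le\mu_T(E)\le h\,p_I$.*

*Proof.* The first visit is counted in $\mu_T$, and a cycle which enters $U(I)$ contributes at most $h$ visits. ∎

The next theorem takes the place of unimodality.

**Theorem 1.** *Let $\delta=1/(60h)$ and $0<\varepsilon\le1$. Let $I_1,\ldots,I_M$ be disjoint intervals with profiles $g^1,\ldots,g^M$. Suppose that, for every endpoint $T$ of any of these intervals and all $j,j'$,*

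$$\varepsilon/2\le\ell_T(g^j)\le(1+12\delta)\,\ell_T(g^{j'}). \tag{2}$$

*Then $M\le5+4\log_{1+\delta}(2Hh/\varepsilon)$.*

*Proof.* See Appendix B. ∎

The reason is as follows. Suppose that two profiles have the same height at the upper ends of their own intervals, and run the largest threshold of the upper interval. The lower profile charges for every visit to a state between the intervals, while the upper profile does not. Since their predictions agree, such visits must be rare. With many intervals, this forces the system to go almost directly to the neighborhood of whichever threshold is in use. That is impossible, because its evolution cannot depend on the threshold until it visits a state where the candidates differ.

## 4 Structure-aware Online RL Algorithm

### 4.1 Elimination Based RL Framework

SAB keeps a policy $\bar T$ and two numbers $s,\varepsilon$ which are meant to satisfy

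$$s\le\sigma(\bar T)\le\sigma^*\le s+4\varepsilon\le1. \tag{3}$$

Each *phase* either finds a policy with average reward at least $s+\varepsilon$, or refutes the hypothesis $\sigma^*\in[s+3\varepsilon,s+4\varepsilon]$. In both cases, the range for $\sigma^*$ shrinks by a quarter. A phase uses three operations. Put

$$\delta=\frac1{60h},\qquad e_m=8Hh\sqrt{\frac{\ln n}{m}}.$$

**Evaluating a threshold.** Run fresh cycles of $T$. After $m$ cycles, let $\hat\tau_T$, $\hat L_T(\cdot)$ and $\hat\mu_T$ be the empirical mean length, shortfall and visit counts. Stop at the first $m$ for which

$$e_m\le\delta w_T,\qquad w_T=\max\{\varepsilon\hat\tau_T,\ \hat L_T(s+3\varepsilon)\}. \tag{4}$$

Thus, a poor policy is measured coarsely and abandoned early. The evaluation *succeeds* if $\hat L_T(s+2\varepsilon)\le0$, which is equivalent to $w_T=\varepsilon\hat\tau_T$.

To save storage, we may replace $\hat\mu_T$ by any measure $\tilde\mu_T$ such that

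$$(1-\delta)\hat\mu_T(E)\le\tilde\mu_T(E)\le\hat\mu_T(E) \tag{5}$$

for all sets $E=\{i,\ldots,T-1\}$ and $E=\{T,\ldots,i\}$. Define $\hat\ell_T$ and $\tilde\ell_T$ like $\ell_T$, using $\hat\mu_T$ and $\tilde\mu_T$.

**Testing an interval.** Each *round* of a phase evaluates the endpoints of a list of intervals. A *witness* for $I$ is a number $\sigma\in[s+3\varepsilon,s+4\varepsilon]$ together with a profile $g$ for $I$ such that

$$\big|\tilde\ell_T(g)-\hat L_T(\sigma)\big|\le3\delta\,\hat L_T(\sigma) \tag{6}$$

for every $T$ evaluated in the round. This includes the endpoints of the other intervals. All constraints are linear in $(\sigma,g)$, so the test is a Linear Program (LP). An interval *survives* if it has a witness.

**Splitting an interval.** While evaluating the left endpoint of $I=[l,u]$, record the first state of $U(I)$ visited in each cycle, if there is one. Choose $x\in U(I)$ such that at most $60\%$ of these records are below $x$ and at most $60\%$ are above $x$. The *children* of $I$ are $[l,x]$ and $[x+1,u]$. Splitting at an observed median, instead of the midpoint, avoids a factor $\log N$. An interval with $l=u$ never survives, since then $\tilde\ell_l(g)=0$ while $\hat L_l(\sigma)\ge\varepsilon$.

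### 4.2 Online RL Algorithm

Let $\varepsilon_0=H^{9/2}(\ln n)^5/\sqrt n$. The algorithm is cut off at time $n$.

**Algorithm 1: SAB**

1. Set $s\leftarrow0$, $\varepsilon\leftarrow1/4$ and $\bar T\leftarrow0$.
2. If $\varepsilon\le\varepsilon_0$, use $\bar T$ for the remaining time. Otherwise, start a phase with the list $\{[0,N+1]\}$.
3. Evaluate every endpoint of every interval in the list. As soon as the evaluation of some $T$ succeeds, set $\bar T\leftarrow T$ and $s\leftarrow s+\varepsilon$, and go to Step 6.
4. Delete the intervals which have no witness.
5. If the list is not empty, replace each interval by its two children and go to Step 3.
6. Set $\varepsilon\leftarrow3\varepsilon/4$ and go to Step 2.

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, SAB satisfies*

$$\mathrm{Reg}(n)\le C\,H^{9/2}\sqrt n\,(\ln n)^5$$

*for every $N$ and every $n\ge3$.*

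*Proof.* See Appendix C. ∎

**Remark 2.** A two-armed bandit is an MDP with one state which satisfies both assumptions with $H=1$. Its worst-case regret is $\Omega(\sqrt n)$ [19], so the exponent of $n$ cannot be improved. We do not claim that the exponent of $H$ is optimal, and the constants have not been tuned for practical use.

## 5 Computational and Storage Complexity

We count a state or a number as one word.

**Proposition 2.** *SAB can be implemented so that the following holds with probability at least $1-n^{-2}$. It solves $\tilde O(H^3)$ LPs in total, each with $\tilde O(H^3)$ variables and constraints. Apart from the LP solver, it uses $\tilde O(H^3)$ words and $O(\log n)$ amortized operations per step.*

*Proof.* See Appendix D. ∎

Table 1 compares SAB with earlier schemes. Here $\mathrm{sp}(V)$ denotes the span of $V$.

**Table 1: Guarantees and storage of RL algorithms.**

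| Algorithm | Structure used | Guarantee | Storage |
|---|---|---|---|
| Tabular RL [3] | None | Regret $\tilde O(\sqrt{\mathrm{sp}(V)Nn})$ for large $n$ | $\Omega(N)$ |
| Policies as arms [8] | Optimal threshold | Reduction to $N+2$ arms | $O(N)$ |
| SAL [4] | Optimal threshold, unimodal $\sigma$ | Asymptotic | $O(N)$ |
| SAB | Monotone advantage | Regret $\tilde O(H^{9/2}\sqrt n)$ | $\tilde O(H^3)$ and LP workspace |

## 6 Lower Bound without a Monotone Advantage

Assumption 1 cannot be replaced by its best-known consequence, the optimality of a threshold policy.

**Theorem 3.** *Let $d\ge1$, $N=2^{d+1}-2$ and $n\ge(d+1)2^d$. For every algorithm, there is an MDP on $\{0,\ldots,N\}$ such that*

1. *Assumption 2 holds with $H=2(d+1)$;*
2. *a threshold policy attains the maximum in (1) in every state;*
3. *$\mathrm{Reg}(n)\ge\frac1{25}\sqrt{2^d\lfloor n/(d+1)\rfloor}$.*

*This holds even if the transition probabilities are known.*

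*Proof.* See Appendix E. ∎

For the same $H=O(\log N)$, Theorem 2 gives regret $\tilde O((\log N)^{9/2}\sqrt n)$. Thus, the two forms of structural knowledge are separated exponentially in their dependence on $N$.

## 7 Extension to Multiple Thresholds

Systems with several event types have one threshold for each type, as in multi-class admission control [7]. Let the state be $(c,i)\in\{1,\ldots,k\}\times\{0,\ldots,N\}$. A threshold vector $T$ chooses $A_2$ if $i<T_c$. We assume that (1) has a solution with $D(c,\cdot)$ non-increasing for every $c$, and that Assumption 2 holds for all threshold vectors. Transitions between types are arbitrary.

**Theorem 4.** *There is an absolute constant $C$ such that, for every $\varepsilon_0\in(0,1/4)$, an algorithm using only threshold vectors achieves*

$$\mathrm{Reg}(n)\le4\varepsilon_0n+\left(\frac{kh}{\varepsilon_0}\right)^{Ck^3}\ln(N+2),\qquad h=\lceil5H\ln n\rceil .$$

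*Proof.* See Appendix F. ∎

For fixed $k$, the cost of learning to accuracy $\varepsilon_0$ is therefore polynomial in $H\ln n/\varepsilon_0$ and logarithmic in $N$. This is weaker than Theorem 2, since it does not give the rate $\sqrt n$.

## 8 Conclusions

We have shown that a monotone advantage allows an optimal threshold to be learned with $\sqrt n$ regret, and with storage and regret independent of the number of states. The dynamics are arbitrary apart from recurrence, and the average reward may have many local maxima. Knowing only that a threshold policy is optimal gives no comparable gain. We have not determined the best dependence on $H$, what remains true without a recurrent state, or whether the dependence on the number of thresholds can be made polynomial.

## Appendix A: Proof of Lemma 1

By (1), for $b\in\{1,2\}$,

$$\sigma^*-r(i,A_b)=g_b^*(i)+\sum_jp_{ij}(A_b)V(j)-V(i).$$

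Sum this over a cycle and take expectations. Since $V$ is bounded, $\mathbb E_T\tau<\infty$ and $X_\tau=X_0$, the terms in $V$ cancel. Hence $\Delta_T$ is the expected sum of the losses $g^*$ over a full cycle. It is non-negative and vanishes at $T^*$. In particular, $\sigma^*=\sigma(T^*)\in[0,1]$.

Since $1-e^{-1/H}\ge1/(2H)$, Assumption 2 gives

$$\Delta_T\le\mathbb E_T\tau\le4H,\qquad \mathbb E_T(\tau-h)^+\le4He^{-h/H}\le4Hn^{-5}. \tag{7}$$

Each step removed by truncation changes the shortfall by at most $1$ and the sum of losses by at most $H$. Both differences in the lemma are therefore at most $(1+H)4Hn^{-5}\le8n^{-3}$. ∎

## Appendix B: Proof of Theorem 1

Number the intervals $I_j=[l_j,u_j]$ from left to right. Write $[a,b)$ for the set of states $\{a,\ldots,b-1\}$. We have $l_j<u_j$, since otherwise $\ell_{l_j}(g^j)=0$. Define the heights

$$\alpha_j=g_1^j(l_j),\qquad\beta_j=g_2^j(u_j-1).$$

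By the definition of a profile,

$$\ell_{l_j}(g^j)\le\alpha_j\,\mu_{l_j}(U(I_j)),\qquad \ell_{u_j}(g^j)\le\beta_j\,\mu_{u_j}(U(I_j)). \tag{8}$$

Hence all heights lie in $[\varepsilon/(2h),H]$. Call $\lfloor\log_{1+\delta}(2hy/\varepsilon)\rfloor$ the *level* of a height $y$. There are at most $K=1+\log_{1+\delta}(2Hh/\varepsilon)$ levels.

*Step 1: states between intervals of equal level are rarely visited.* Suppose that $j'<j$ and that $\beta_{j'}$ and $\beta_j$ have the same level. On $[u_{j'},u_j)$, we have $g_2^{j'}\ge\beta_{j'}\ge\beta_j/(1+\delta)$. By (2) and (8),

$$\frac{\beta_j}{1+\delta}\,\mu_{u_j}([u_{j'},u_j))\le\ell_{u_j}(g^{j'})\le(1+12\delta)\,\beta_j\,\mu_{u_j}(U(I_j)).$$

Since $(1+\delta)(1+12\delta)\le1+14\delta$, this gives

$$\mu_{u_j}([u_{j'},l_j))\le14\delta\,\mu_{u_j}(U(I_j)). \tag{9}$$

Similarly, suppose that $j''>j$ and that $\alpha_{j''}$ and $\alpha_j$ have the same level. Then $g_1^{j''}\ge\alpha_j/(1+\delta)$ on $[l_j,l_{j''})$. The same argument with the policy $l_j$ gives

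$$\mu_{l_j}([u_j,l_{j''}))\le14\delta\,\mu_{l_j}(U(I_j)). \tag{10}$$

*Step 2: choice of two neighbors.* Suppose that $M>4K+1$. We claim that some $j\in\{1,\ldots,M-1\}$ has both of the following properties.

- The level of $\beta_{j+1}$ is also the level of some $\beta_{j'}$ with $j'<j$.
- The level of $\alpha_j$ is also the level of some $\alpha_{j''}$ with $j''>j+1$.

The first property can fail only if $j+1$ is one of the first two indices of its $\beta$-level. The second can fail only if $j$ is one of the last two indices of its $\alpha$-level. This excludes at most $4K<M-1$ values of $j$, which proves the claim.

*Step 3: the first visit.* Let $I=[l_j,u_{j+1}]$. Then $U(I)$ is the union of

$$E_1=[l_j,l_{j+1})\subseteq[u_{j'},l_{j+1})\quad\text{and}\quad E_2=[l_{j+1},u_{j+1})\subseteq[u_j,l_{j''}).$$

Both policies $u_{j+1}$ and $l_j$ belong to $I$. Apply Lemma 2, with (9) for the index $j+1$ and (10) for the index $j$:

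$$\nu_I(E_1)\le\mu_{u_{j+1}}(E_1)\le14\delta h\,p_I,\qquad \nu_I(E_2)\le\mu_{l_j}(E_2)\le14\delta h\,p_I.$$

Adding gives $p_I\le\frac{28}{60}p_I$, so $p_I=0$. Then $\mu_{l_j}(U(I_j))=0$, and (8) gives $\ell_{l_j}(g^j)=0$. This contradicts (2). Hence $M\le4K+1$. ∎

## Appendix C: Proof of Theorem 2

We first control the estimates. We then bound the number of intervals in a round, the number of rounds in a phase, and the regret of one evaluation.

**Lemma 3.** *With probability at least $1-n^{-2}$, the following holds in every evaluation after every number $m$ of cycles. For all $\sigma\in[0,1]$ and all profiles $g$,*

$$|\hat L_T(\sigma)-L_T(\sigma)|\le e_m/2,\qquad|\hat\ell_T(g)-\ell_T(g)|\le e_m.$$

*If $T$ is the left endpoint of $I$, the empirical first-visit law also satisfies $|\hat\nu_I(E)-\nu_I(E)|\le e_m/(2Hh)$ for every set $E$ of consecutive states.*

*Proof.* Given the past, the cycles of an evaluation are an initial segment of an i.i.d. sequence. Put $\gamma=2\sqrt{\ln n/m}$, so that $e_m=4Hh\gamma$.

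We use the Dvoretzky–Kiefer–Wolfowitz inequality [20]. It states that the empirical distribution function of $m$ i.i.d. real variables is uniformly within $\gamma$ of the true one, except with probability $2e^{-2m\gamma^2}=2n^{-8}$. Apply it to the state at time $t$ of a cycle, for each $t<h$, and to the first state visited in $U(I)$. Give these variables the value $N+1$ when they are undefined.

By Hoeffding's inequality, the empirical mean length and mean reward are each within $h\gamma$ of their expectations, with the same failure probability. There are at most $n$ evaluations and $m\le n$. Since $h+3\le n^3$, the total failure probability is at most $2n^2(h+3)n^{-8}\le n^{-2}$.

Outside this event, the error in $\hat L_T$ is at most $2h\gamma$. For a set $E$ of consecutive states, the error in $\hat\nu_I(E)$ is at most $2\gamma$, and the error in $\hat\mu_T(E)$ is at most $2h\gamma$. Finally,

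$$\ell_T(g)=\int_0^H\big(\mu_T\{i\ge T:g_1(i)>y\}+\mu_T\{i<T:g_2(i)>y\}\big)\,dy. \tag{11}$$

Both sets consist of consecutive states, so the error in $\hat\ell_T(g)$ is at most $4Hh\gamma$. ∎

Lemmas 4–7 are stated on the event of Lemma 3. We use that the truncation error $8n^{-3}$ of Lemma 1 is at most $e_m/2$.

**Lemma 4.** *Relation (3) holds in every phase and when the phases end. Every witness $(\sigma,g)$ satisfies, for every $T$ evaluated in its round,*

$$\frac\varepsilon2\le\frac{w_T}2\le(1-4\delta)\hat L_T(\sigma)\le\ell_T(g)\le(1+6\delta)\hat L_T(\sigma). \tag{12}$$

*Proof.* The sets in (11) have the form required in (5). Therefore,

$$(1-\delta)\hat\ell_T(g)\le\tilde\ell_T(g)\le\hat\ell_T(g). \tag{13}$$

Intervals are tested only when no evaluation in the round has succeeded. In that case, for every $\sigma\ge s+3\varepsilon$,

$$\varepsilon\le\varepsilon\hat\tau_T\le w_T\le\hat L_T(\sigma),\qquad e_m\le\delta\hat L_T(\sigma). \tag{14}$$

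Now (12) follows from (6), (13), (14) and Lemma 3, using $(1+3\delta)/(1-\delta)\le1+5\delta$.

Relation (3) holds initially. Assume that it holds at the start of a phase. If the evaluation of $T$ succeeds, then $e_m\le\delta\varepsilon\hat\tau_T$ and

$$\mathbb E_T[\tau](s+\varepsilon-\sigma(T))\le\hat L_T(s+\varepsilon)+e_m\le-\varepsilon\hat\tau_T+e_m<0.$$

Thus $\sigma(T)>s+\varepsilon$, and (3) is preserved.

Suppose next that $\sigma^*\ge s+3\varepsilon$. In a round without success, Lemmas 1 and 3 give

$$|\hat\ell_T(g^*)-\hat L_T(\sigma^*)|\le2e_m\le2\delta\hat L_T(\sigma^*).$$

By (13), $(\sigma^*,g^*)$ is a witness for the interval containing $T^*$. Children cover their parent, so the list never becomes empty. Hence a phase which ends with an empty list has $\sigma^*<s+3\varepsilon$, and (3) is again preserved. ∎

In every phase, $\varepsilon>\varepsilon_0\ge n^{-1/2}$, so $\ln(2Hh/\varepsilon)=O(\ln n)$.

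**Lemma 5.** *At most $O(h^2\ln n)$ intervals survive a round.*

*Proof.* The intervals in the list are disjoint. Fix a witness for each survivor. Divide $[s+3\varepsilon,s+4\varepsilon]$ into $1/\delta=60h$ parts of length $\delta\varepsilon$. If $\sigma$ and $\sigma'$ lie in the same part, (14) gives

$$\hat L_T(\sigma)\le\hat L_T(\sigma')+\delta\varepsilon\hat\tau_T\le(1+\delta)\hat L_T(\sigma').$$

For $\delta\le1/60$, we have $(1+6\delta)(1+\delta)/(1-4\delta)\le1+12\delta$. By (12), the witnesses in one part satisfy (2). Theorem 1 bounds their number by $O(h\ln n)$. ∎

**Lemma 6.** *A phase has $O(h\ln n)$ rounds.*

*Proof.* Let $I=[l,u]$ survive with profile $g$, and let $m$ be the number of cycles used to evaluate $l$. By Lemma 2, (12) and (4),

$$Hh\,p_I\ge\ell_l(g)\ge w_l/2\ge\max\{\varepsilon/2,\ e_m/(2\delta)\}.$$

Thus $p_I\ge\varepsilon/(2Hh)$, and the error of $\hat\nu_I$ in Lemma 3 is at most $\delta p_I$. For either child $I'$ of $I$, the splitting rule gives

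$$\nu_I(U(I'))\le0.6(1+\delta)p_I+\delta p_I\le\tfrac34p_I.$$

Let $I_0\supset\cdots\supset I_d$ be survivors, each a child of the preceding one. Write $p_j=p_{I_j}$ and fix $T\in I_d$. The sequence $p_j$ is non-increasing. By Lemma 2, for $j<d$,

$$\mu_T\big(U(I_j)\setminus U(I_{j+1})\big)\ge p_j/4.$$

These sets are disjoint. If $j+8h\le d$, summing over $8h$ consecutive indices gives

$$2h\,p_{j+8h}\le\mu_T(U(I_j))\le h\,p_j.$$

So $p_j$ falls by at least half every $8h$ rounds. Since $p_d\ge\varepsilon/(2Hh)$, we obtain $d\le8h(1+\log_2(2Hh/\varepsilon))$. ∎

**Lemma 7.** *The sum of $\Delta_T$ over the cycles of one evaluation is $O(H^2h^2\ln n/(\delta^2\varepsilon))$.*

*Proof.* Suppose that the evaluation has not stopped after $m$ cycles. Then $e_m>\delta w_T\ge\delta\varepsilon$. Since $\sigma^*\le s+4\varepsilon$,

$$\Delta_T\le\hat L_T(\sigma^*)+e_m\le2w_T+e_m\le3e_m/\delta.$$

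Therefore,

$$m\Delta_T\le\frac{3me_m^2}{\delta e_m}\le\frac{192H^2h^2\ln n}{\delta^2\varepsilon}.$$

The last cycle adds at most $4H$. ∎

*Completion of the proof.* We may assume $\varepsilon_0<1/4$, since otherwise $\mathrm{Reg}(n)\le n\le4\varepsilon_0n$. Let $J\le n$ be the number of cycles started before time $n$. Let their thresholds be $T_j$ and their full lengths be $\tau_j$, with the last cycle continued to its end. By (7),

$$\mathbb E\tau_J\le h+n\cdot4Hn^{-5}\le h+1.$$

Both $T_j$ and the event $\{j\le J\}$ are determined before cycle $j$ starts. Hence

$$\mathrm{Reg}(n)\le\mathbb E\sum_{j\le J}\Delta_{T_j}+h+1,\qquad \mathbb E\sum_{j\le J}\mathbb E_{T_j}[\tau]\le n+h+1.$$

Failure of the event in Lemma 3 contributes at most $4Hn\cdot n^{-2}\le4$ to the first expectation. On that event, each cycle after the last phase has $\Delta_{\bar T}\le4\varepsilon_0\mathbb E_{\bar T}[\tau]$ by (3). Thus,

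$$\mathrm{Reg}(n)\le\Gamma+4\varepsilon_0n+2h+6, \tag{15}$$

where $\Gamma$ is any bound, valid on that event, for the sum of $\Delta_T$ over all phases.

By Lemmas 5–7, a phase with parameter $\varepsilon$ contributes

$$O(h^2\ln n)\cdot O(h\ln n)\cdot O(H^2h^4\ln n/\varepsilon)=O\big(H^9(\ln n)^{10}/\varepsilon\big).$$

The values of $\varepsilon$ decrease geometrically and exceed $\varepsilon_0$. Hence $\Gamma=O(H^9(\ln n)^{10}/\varepsilon_0)$. Substituting $\varepsilon_0$ in (15) proves the theorem. ∎

## Appendix D: Proof of Proposition 2

We use the standard merge-and-compress method for data streams [21]. Consider a stream of at most $n$ states, and let $F(i)$ count those which are at least $i$. Put $\delta'=\delta/(2+\log_2n)$. Rounding each non-zero value of such a function down to a power of $1+\delta'$ leaves a monotone function with $O(\delta^{-1}\log^2n)$ jumps.

As in a binary counter, keep at most one summary of $2^j$ items for each $j$. Merge two summaries of equal item count by adding and rounding them. At the end, add the remaining summaries and round once more. Each item takes part in at most $1+\log_2n$ roundings, so the result lies between $(1-\delta)F$ and $F$. The work is $O(\log n)$ amortized operations per item.

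Apply this method to the visited states below $T$, and in reverse order to the other visited states. Dividing by $m$ gives (5). Apply it also to the first-visit records, and let $x$ be the largest state at which the summary is at least $45\%$ of their number. At most $55\%$ of the records are below $x$, and at most a fraction $0.45/(1-\delta)<0.6$ are above it.

By Lemma 5, a round needs $\tilde O(H^2)$ summaries of $\tilde O(H)$ words each. Earlier summaries are discarded. The LP needs the values of $g$ only at the stored states, since feasible values there extend to a profile by step interpolation. There are $O(\log n)$ phases, so Lemmas 5 and 6 bound the number of LPs by $\tilde O(H^3)$. ∎

## Appendix E: Proof of Theorem 3

Take a complete binary tree with $M=2^d$ leaves and root $i^*$. Label its nodes so that each node lies above its left subtree and below its right subtree. Action $A_1$ moves to the left child and $A_2$ to the right child, with no reward. At a leaf, either action gives a Bernoulli reward and returns to the root. Its mean is $1/2+\eta$ at one leaf $\theta$ and $1/2$ elsewhere. Here $m=\lfloor n/(d+1)\rfloor\ge M$ and $\eta=\frac18\sqrt{M/m}$.

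Equation (1) holds with $\sigma^*=(1/2+\eta)/(d+1)$. The value $V(i)$ is the best mean among the leaves of the subtree at $i$, minus $\sigma^*$ times the number of steps from $i$ back to the root. Thus $D(i)=\eta$ if $\theta$ is in the right subtree of $i$, $D(i)=-\eta$ if it is in the left subtree, and $D(i)=0$ otherwise. The threshold $\theta$ therefore attains the maximum in every state. Every cycle has length $d+1$, so Assumption 2 holds.

The learner visits exactly $m$ leaves in $n$ steps, and we apply the bandit argument of [19]. Let $Y_\theta$ count the visits to $\theta$, and let $\mathbb E_0$ refer to the model with all means equal to $1/2$. The relative entropy between the laws of the trajectory under that model and under model $\theta$ is at most $4\eta^2\mathbb E_0Y_\theta$. By Pinsker's inequality,

$$\mathbb E_\theta Y_\theta\le\mathbb E_0Y_\theta+m\eta\sqrt{2\,\mathbb E_0Y_\theta}.$$

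Averaging over $\theta$ gives a leaf with $\mathbb E_\theta Y_\theta\le m/2+m\sqrt2/8\le0.68m$. For this leaf, the regret is at least $0.32\,\eta m=\sqrt{Mm}/25$. ∎

## Appendix F: Proof of Theorem 4

**The algorithm.** We keep the outer loop of SAB and change the search within a phase. Put

$$\kappa=\frac{\varepsilon}{2000kh^3},\qquad\zeta_j=\kappa^{k+1-j},\qquad\delta=\zeta_0,\qquad q=\frac1{32k^2},$$

$$P=(2H/\delta)^{2k+1},\qquad G=\lceil2P/q^{k+1}\rceil.$$

A phase starts with the set $F$ of all threshold vectors. Each round proceeds as follows.

1. For each type $c$, divide $\{0,\ldots,N+1\}$ into at most $2G+1$ intervals, called *blocks*. Each block must be a singleton or contain the $c$-th coordinate of at most a fraction $1/G$ of $F$. This is achieved by making the $G$ quantiles singletons. Products of blocks are *cells*, and endpoints of blocks are *grid values*.
2. Evaluate every vector of grid values, using $ke_m$ in place of $e_m$ and $\tilde\mu_T=\hat\mu_T$. A success ends the phase as before.
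3. Remove from $F$ every cell with no witness satisfying (6) for all these vectors. Here a profile for a cell consists of one profile for each of its blocks. The phase ends if $F$ is empty.

Order the states lexicographically. Each set in (11) is then a union of at most $k$ sets of consecutive states. Hence the bounds on $\hat L_T$ and $\hat\ell_T$ in Lemma 3 hold with $ke_m$. Lemma 4, Lemma 7 with an extra factor $k^2$, and (15) follow by the same proofs.

**Lemma 8.** *On the event of Lemma 3, a round without success removes at least half of $F$.*

Given this lemma, a phase has at most $1+k\log_2(N+2)$ rounds, each with at most $(4G+2)^k$ evaluations. Since $G=(kh/\varepsilon)^{O(k^2)}$, Lemma 7 and (15) prove the theorem.

*Proof of Lemma 8.* Give each cell $B=\prod_c[l_c,u_c]$ the weight $|B\cap F|/|F|$. Suppose that the surviving cells have total weight above $1/2$, and fix a witness for each.

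*Step 1: equal heights.* Let $\alpha_c=g_1(c,l_c)$ and $\beta_c=g_2(c,u_c-1)$, with value zero outside the state space. Classify the witnesses by $\sigma$ in steps of $\delta\varepsilon$ and by the $2k$ heights in steps of $\delta$. There are at most $P$ classes. Keep a class of weight at least $1/(2P)$. By (12) and $\hat L_T(\sigma)\le h$, any two of its profiles satisfy

$$|\ell_T(g)-\ell_T(g')|\le13\delta h\quad\text{for every grid vector }T. \tag{16}$$

*Step 2: freezing types.* Say that a cell *$\zeta$-tolerates* the grid value $t$ for type $c$ if $g_2(c,i)\le\zeta$ for all $i<t$ and $g_1(c,i)\le\zeta$ for all $i\ge t$. Initially all types are free. When $j$ types are frozen, look for a free type $c$ and a grid value $t_c$ which is $\zeta_{j+1}$-tolerated by at least a fraction $q$ of the remaining weight. If there is one, freeze $c$ at $t_c$, keep only those cells, and repeat.

Let $j$ now be the final number of frozen types. The remaining weight is at least $q^k/(2P)$. Normalize it to a probability distribution $\rho$. Under the frozen thresholds, every remaining profile charges at most $\zeta_j$ at any state of a frozen type.

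For a free type, every block has $\rho$-probability at most $q$. For a singleton block, this holds because its cells tolerate that value. For the other blocks, it follows from the choice of $G$.

Fix a state $(c,i)$ with $c$ free. Call a cell *below* this state if $u_c\le i$, and *above* it if $l_c>i$. The cells which are neither share one block, so they have probability at most $q$.

The cells below it with $g_2(c,i)\le\zeta_{j+1}$ all $\zeta_{j+1}$-tolerate the largest grid value not exceeding $i$. They therefore have probability less than $q$. The same holds for the cells above it with $g_1(c,i)\le\zeta_{j+1}$, using the smallest grid value exceeding $i$.

*Step 3: a common first visit.* Call a state of a free type *low* if the cells below it have probability less than $1/(8k)$. Call it *high* if the cells above it have probability less than $1/(8k)$. Let $U$ be the set of all other states of free types.

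A cell is *central* if it is above every low state and below every high state. Consider the largest low state and the smallest high state of each free type. A union bound shows that a cell fails to be central with probability at most $2k(1/(8k)+q)\le1/2$.

Consider the policies which use the frozen thresholds and take their free coordinates from a central cell. They all agree outside $U$, so they share a first-visit law $\nu$ on $U$, with total mass $p$. As in Lemma 2, they satisfy $\nu(E)\le\mu_T(E)\le hp$ for $E\subseteq U$.

*Step 4: $p$ is small.* Call a pair $(B,B')$ of remaining cells *admissible* if $B'$ is central and the two cells have different blocks for every free type. Let their profiles be $g$ and $g'$. Define $E(B,B')$ as the set of states $(c,i)\in U$ for which one of the following holds:

- $B$ is below the state, $B'$ is above it, and $g_2(c,i)>\zeta_{j+1}$;
- $B$ is above the state, $B'$ is below it, and $g_1(c,i)>\zeta_{j+1}$.

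Choose a grid vector $T$ which uses the frozen thresholds. For a free type, put $T_c=u'_c$ if the block of $B$ is lower than that of $B'$, and $T_c=l'_c$ otherwise.

In the first case, $g'$ charges $T$ only at states with $l'_c\le i<u'_c$. At those states,

$$g'_2(c,i)\le\beta'_c\le\beta_c+\delta\le g_2(c,i)+\delta.$$

The second case is symmetric, using $\alpha_c$. Including the frozen types, the charge of $g'$ at any state exceeds that of $g$ by at most $\zeta_j$, since $\delta\le\zeta_j$. On $E(B,B')$, the charge of $g'$ is zero and that of $g$ exceeds $\zeta_{j+1}$. By (16),

$$\zeta_{j+1}\,\nu(E(B,B'))-\zeta_jh\le13\delta h,\qquad\text{so}\qquad\nu(E(B,B'))\le14h\kappa.$$

Now draw $B$ and $B'$ independently from $\rho$, and fix a state in $U$. With probability at least $1/2-q\ge1/4$, the cell $B'$ is central and lies above or below that state. Given such a $B'$, Step 2 shows that the pair is admissible and the state lies in $E(B,B')$ with probability at least

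$$\frac1{8k}-q-kq\ge\frac1{16k}.$$

Integrating against $\nu$ gives $p/(64k)\le14h\kappa$, that is, $p\le896kh\kappa$.

*Step 5: contradiction.* Take a central cell with profile $g'$. Let $T$ use the frozen thresholds and the lower endpoints of this cell for the free types. Within free types, $g'$ charges $T$ only at states of $U$. Since $\zeta_j\le\kappa$ and $H\le h$,

$$\ell_T(g')\le\zeta_jh+Hhp\le897kh^3\kappa<\varepsilon/2.$$

This contradicts (12). ∎
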